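# Integrated information and optimal partitions of a spin glass

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated information is meant to measure complexity, but it is hard to calculate for large complex systems. We calculate it rigorously for the zero field Sherrington–Kirkpatrick spin glass with heat bath dynamics, at every positive temperature, in the limits of short and long time lag, both taken before the thermodynamic limit. At short lag we obtain the rate of the geometric index $\phi_G$ for any finite spin flip system with positive rates and initial law, and a necessary and sufficient condition for it to equal the rate of stochastic interaction. In the spin glass, for macroscopic components chosen independently of the couplings, this rate is extensive. Its optimal number of components is finite and diverges at high temperature. At long lag we determine the stochastic interaction simultaneously for all partitions into a fixed number of components, including those adapted to the couplings. Its maximum over partitions peaks strictly above the critical temperature. Down to the critical temperature all bisections are equivalent to leading order. Below it, within each pure state, the minimum information bisection separates the more frozen half of the spins from the rest.

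## 1 Introduction

Integrated Information Theory (IIT) [1] proposes to quantify how far a system is from being a collection of independent parts. Whatever its relation to consciousness, this poses a definite problem in Statistical Mechanics: compare a system with its disconnected versions, optimize over partitions, and follow the result through a phase transition. The problem is difficult. The geometric index of Oizumi, Tsuchiya and Amari [2] has no general closed form for discrete variables [3], and the number of partitions is exponential.

Aguilera and Di Paolo [4] calculated a Wasserstein index for infinite range kinetic Ising models. Citton and Caticha [5], whose work is our starting point, studied homogeneous and modular ferromagnets. They implemented disconnections by site dilution and found that the optimal partition breaks a symmetry on cooling. They asked when the geometric index equals the stochastic interaction [6], and how the optimum depends on the number of components.

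They also remarked that the tractable models may not deserve to be called complex. Indeed, in the homogeneous ferromagnet the future depends on the past only through the magnetization. With exact marginals in place of diluted kernels, the geometric index, which is bounded by the time-delayed mutual information [2], is at most $\log(N+1)$. Moreover, a partition is described by its sizes alone.

In this paper we carry out their program for the Sherrington–Kirkpatrick (SK) spin glass. Here the exact indices are extensive, replica symmetry is broken at low temperature, and the choice of a partition is itself a disordered optimization problem. Theorem 1 settles the equality question in continuous time. Theorem 2 gives the entropies of all $2^N$ subsets of a pure state at once, in terms of its local magnetizations. Theorems 3 and 4 use it to find the optimal partitions at long lag, and Theorem 5 gives the geometric index at short lag.

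Several earlier results are close to ours. Alba, Inglis and Pollet [7] studied a Rényi mutual information of the SK model for a fixed bipartition, using replicas and simulations. Chen and Panchenko [8] obtained the total entropy of a pure state in generic mixed models. For a fixed subset at high temperature, our formula has the form known from rank one matrix estimation [9]. Barnett *et al.* [10] found numerically that information flow in the planar Ising model peaks in the disordered phase.

Our proof combines Guerra's interpolation [11], the constrained overlaps of Franz and Parisi [12] as used in [13], and Subag's idea of using many replicas to obtain uniform estimates [14].

## 2 Geometric Integrated Information

Let $X$ and $Y$ be the configurations of Ising spins on $\Lambda=\{1,\dots,N\}$ at two times separated by a lag $t$, with joint law $P$. Let $\Pi$ be a partition of $\Lambda$ into $K\ge2$ components. The manifold $\mathcal M_G$ consists of the laws with $Q(Y_I|X)=Q(Y_I|X_I)$ for every $I\in\Pi$. With $D$ the Kullback–Leibler divergence and $S$ the entropy, the geometric index and the stochastic interaction are

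$$\phi_G(\Pi)=\min_{Q\in\mathcal M_G}D(P\|Q),\qquad \phi_S(\Pi)=\sum_{I\in\Pi}S(Y_I|X_I)-S(Y|X).$$

Suppose that spin $i$ flips at rate $w_i(x)>0$. If $X$ has the stationary law, then as $t\to\infty$, $\phi_G\to0$ and $\phi_S$ tends to

$$\phi_\infty(\Pi)=\sum_{I\in\Pi}S(X_I)-S(X). \tag{1}$$

This is the static measure of integration used in [15, 16].

For short lags, define the rates $\dot\phi=\lim_{t\to0}\phi/t$. Write $\langle\cdot\rangle$ for the average over $X$, and $\bar w_i=\langle w_i|X_I\rangle$ for $i\in I$. Expanding the entropies gives

$$\dot\phi_S=\sum_i\big\langle w_i\log(w_i/\bar w_i)\big\rangle .$$

**Theorem 1.** *Let $X$ have any strictly positive law, stationary or not. Then*

$$\dot\phi_G=\max_a\sum_i\langle w_i\log a_i\rangle, \tag{2}$$

*where the maximum is over positive functions $a_i(x)$ such that*

$$\langle a_i|X_I\rangle=1\quad(i\in I),\qquad \sum_{I\in\Pi}\max_{i\in I}\,(1-a_i(x))_+\le1\quad\text{for all }x. \tag{3}$$

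*In particular, $\dot\phi_G=\dot\phi_S$ if and only if $\sum_I\max_{i\in I}(1-w_i/\bar w_i)_+\le1$ at every configuration.*

*Proof.* We may take $Q(X)=P(X)$. Let $x^i$ be $x$ with spin $i$ flipped. For $a$ satisfying (3), put

$$T(x,y)=1+\sum_I\sum_{i\in I}(a_i(x)-1)\,\mathbf 1\{y_I=x^i_I\}.$$

At most one indicator per component is nonzero, so $T\ge0$. Moving $a$ slightly towards $1$ makes $T$ strictly positive. The first condition in (3) gives $\mathbb E_QT=1$ for every $Q\in\mathcal M_G$. Hence

$$D(P\|Q)\ge\mathbb E_P\log T=t\sum_i\langle w_i\log a_i\rangle+O(t^2).$$

For the converse, write the second condition as $a_i\ge1-\lambda_I$, with $\lambda(x)$ a probability vector on $\Pi$. The constraints are then affine and $a\equiv1$ is feasible, so Lagrange duality applies. With multipliers $r_i(x_I)$ for the equalities and $r_i-v_i\ge0$ for the inequalities, the maximum in (2) equals

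$$\inf_{0<v_i(x)\le r_i(x_I)}\Big\langle\sum_i\Big(w_i\log\frac{w_i}{v_i}-w_i+v_i\Big)+B\Big\rangle,\qquad B=\max_I\sum_{i\in I}(r_i-v_i). \tag{4}$$

Given $r$ and $v$, define a kernel as follows. With probability $tv_i$, flip only spin $i$. With probability $tB$, make a joint move in which each component flips at most one spin, choosing $i$ with probability $(r_i-v_i)/B$. Otherwise do nothing.

Component $I$ then flips $i$ with probability $tr_i(x_I)$, so the kernel belongs to $\mathcal M_G$. So does its mixture, with weight $t^2$, with the uniform kernel. The divergence of $P$ from this mixture is at most $t$ times the average in (4), plus $O(t^2\log(1/t))$. This proves (2).

Without the second condition in (3), the unique maximizer is $a_i=w_i/\bar w_i$, with value $\dot\phi_S$. The last assertion follows. ∎

The joint move is an infinitesimal version of a completion used for no-signalling correlations [17].

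## 3 Long range kinetic spin glass

Let $J_{ij}=J_{ji}$, $i<j$, be independent centered Gaussians of variance $1/N$, and let $J_{ii}=0$. For $0<\beta<\infty$ the Gibbs measure is

$$\mu(\sigma)=\frac{e^{\mathcal H(\sigma)}}{Z_N},\qquad \mathcal H(\sigma)=\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j .$$

We add to $\mathcal H$ an independent Gaussian constant, so that its covariance is exactly $N\beta^2R^2/2$, where $R(\sigma,\tau)=\sigma\cdot\tau/N$. The heat bath dynamics, started from $\mu$, has rates

$$w_i=w(\sigma_ih_i),\qquad h_i=\beta\sum_jJ_{ij}\sigma_j,\qquad w(x)=\frac1{1+e^{2x}}.$$

We recall the Parisi solution. For a probability measure $\zeta$ on $[0,1]$, with distribution function $\zeta(q)$, define

$$\partial_q\Psi=-\tfrac{\beta^2}2\big(\Psi_{xx}+\zeta(q)\Psi_x^2\big),\qquad\Psi(1,x)=\log2\cosh x,$$

$$\mathcal P(\zeta)=\Psi(0,0)-\tfrac{\beta^2}2\int_0^1q\,\zeta(q)\,dq,\qquad d\xi_q=\beta^2\zeta(q)\Psi_x(q,\xi_q)\,dq+\beta\,dB_q,$$

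where $B$ is a Brownian motion and $\xi_0=0$. The function $\Psi(q,\cdot)$ is even and convex. Both $\mathcal P(\zeta)$ and the law of $\xi_q$ are weakly continuous in $\zeta$, and $\mathcal P$ has a unique minimizer [18]. In probability, $N^{-1}\log Z_N\to\mathcal P:=\min_\zeta\mathcal P(\zeta)$ [11, 19].

From now on $\zeta$ is the minimizer. It is $\delta_0$ for $\beta\le1$. By [20, Theorem 2], the derivative of $\mathcal P((1-\epsilon)\zeta+\epsilon\delta_q)$ at $\epsilon=0^+$ is

$$\Sigma(q)=\frac{\beta^2}2\int_0^1\big(\mathbf 1_{r\ge q}-\zeta(r)\big)\big(\mathbb E\Psi_x(r,\xi_r)^2-r\big)\,dr\ \ge0 .$$

Since $\int\Sigma\,d\zeta=0$, $\Sigma$ vanishes on the support of $\zeta$. Let $q_*$ be its largest zero, and put

$$M=\tanh\xi_{q_*},\qquad u_q=\beta^2(q-q_*),\qquad C(q)=\tfrac{\beta^2}4(1-q)^2 .$$

We have $q_*<1$ because $\Sigma'(1)>0$. Also $\Sigma'(q_*)=0$, by minimality or, if $q_*=0$, by symmetry. For $q\ge q_*$, $\Psi(q,x)=\log2\cosh x+\beta^2(1-q)/2$. Therefore $\mathbb EM^2=q_*$.

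Consider now one spin $\varsigma$ of mean $m$, observed through $g=\sqrt u\,\varsigma+\omega$, with $\omega$ standard Gaussian. Let

$$s(u,m)=S(\varsigma|g),\qquad \iota(u,m)=s(0,m)-s(u,m).$$

Then $\partial_u\iota=\frac12\mathrm{mmse}$, where mmse is the mean posterior variance [21]. Explicitly,

$$\mathrm{mmse}(u,m)=\mathbb E\,\frac{(1-m^2)e^{-u/2}}{\cosh(\sqrt u\,\omega)+m\sinh(\sqrt u\,\omega)}=\mathbb E\,\frac{1-m^2}{1+(1-m^2)\sinh^2(u+\sqrt u\,\omega)}. \tag{5}$$

The second form follows by symmetrizing in $\omega$ and shifting it. It shows that mmse decreases strictly with $|m|$, and with $u$ when $|m|<1$.

For $q\ge q_*$ the drift of $\xi$ is $\beta^2\tanh\xi$. Thus $\tanh\xi_q$ is distributed as the posterior mean in this experiment, with $m=M$ and $u=u_q$. Writing $A(q)=\mathbb E\,\mathrm{mmse}(u_q,M)$, we get

$$\Sigma'(q)=\tfrac{\beta^2}2\big(q-1+A(q)\big),\qquad \Sigma(q)=\mathbb E\,\iota(u_q,M)+C(q)-C(q_*). \tag{6}$$

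Itô's formula gives $A'=-\beta^2\,\mathbb E\,\mathrm{sech}^4\xi_q$. Since $\Sigma''(q_*^+)\ge0$,

$$\beta^2(1-q_*)^2\le\beta^2\,\mathbb E(1-M^2)^2\le1. \tag{7}$$

For $\beta>1$ this forces $q_*>0$, and then $M$ has a positive density on $(-1,1)$ by Girsanov's theorem. For $\beta\le1$ we have $\Sigma''>0$ on $(0,1]$, so $q_*=0$ and $M=0$.

All minima over $q$ below are taken on $[q_*,1]$.

**Lemma 1.** *For $0<\gamma<1$, the function $\Sigma(q)+\gamma\,\mathbb Es(u_q,M)$ has a unique minimizer $q(\gamma)\in(q_*,1)$. It is the only zero of $q-1+(1-\gamma)A(q)$, and is continuous and increasing in $\gamma$.*

The proof is in Section A.4.

## 4 Implementing all disconnections at once

A *pure state* is a sequence of random probability measures $\nu$ on $\{\pm1\}^N$ such that, in probability,

$$D(\nu\|\mu)/N\to0,\qquad \nu^{\otimes2}\big(|R-q_*|\big)\to0 .$$

It may depend arbitrarily on the couplings. With $m_i=\nu(\sigma_i)$, define

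$$\mathcal S_I(q)=\Sigma(q)+\frac1N\sum_{i\in I}s(u_q,m_i).$$

**Theorem 2.** *Let $\beta>0$.*

*(a) There is a pure state $\nu$, with exchangeable magnetizations, such that $\mathbb E[\nu|J]=\mu$ and $\mathbb ED(\nu\|\mu)=o(N)$. For $\beta\le1$, $\mu$ is itself a pure state.*

*(b) In every pure state, the empirical law of the $m_i$ tends in probability to the law of $M$, and*

$$\max_{I\subset\Lambda}\Big|\frac1NS_\nu(\sigma_I)-\min_q\mathcal S_I(q)\Big|\to0\quad\text{in probability}. \tag{8}$$

The proof is in Sections A.1–A.3. Formula (8) describes a code in two parts. One pays $N\Sigma(q)$ to locate the configuration at resolution $q$, and then encodes the spins of $I$ independently.

By (6),

$$\Sigma(q)+\mathbb Es(u_q,M)=s_0+C(q),\qquad s_0=\mathbb Es(0,M)-C(q_*). \tag{9}$$

Thus $I=\Lambda$ gives the entropy per spin $s_0$, in agreement with [8]. The state in (a) also controls the full Gibbs measure, because data processing gives, for every $I$,

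$$0\le S_\mu(\sigma_I)-\mathbb E[S_\nu(\sigma_I)|J]\le\mathbb E[D(\nu\|\mu)|J]. \tag{10}$$

We use (1) to define $\phi_\infty$ for pure states as well.

### 4.1 Partitions into $K$ components

**Theorem 3.** *Fix $K\ge2$. For $\mu$ and for every pure state, the maximum over all partitions into $K$ components satisfies*

$$\frac1N\max_\Pi\phi_\infty(\Pi)\to\Phi_K(\beta)=\min_q\big\{(K-1)\Sigma(q)+C(q)\big\}$$

*in probability. A uniformly random equipartition attains the limit, which is positive and strictly increasing in $K$. On $(0,\infty)$, $\Phi_K$ has a unique global maximum. It is located at the solution $\beta_K<1$ of*

$$\mathrm{mmse}\big(\beta_K^2/\sqrt K,\,0\big)=\frac{\sqrt K}{1+\sqrt K}.$$

Numerically, $\beta_2\approx0.95$.

*Proof.* Use the same $q$ for all components in (8). By (9), every partition has $\phi_\infty/N\le\Phi_K+o(1)$. In a random equipartition, each $\mathcal S_I$ converges uniformly to $\Sigma+K^{-1}\mathbb Es(u_q,M)$, which gives equality. Both bounds pass to $\mu$ by (10). The minimizer is $q(1/K)>q_*$, where $\Sigma>0$. This gives positivity and strict monotonicity in $K$.

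For $\beta\le1$, set $u=\beta^2q$. Then

$$\Phi_K=\frac{\beta^2}4+\min_u\Big\{(K-1)\,\iota(u,0)-\frac{Ku}2+\frac{Ku^2}{4\beta^2}\Big\},\qquad \frac{d\Phi_K}{d\beta^2}=\frac{1-Kq(1/K)^2}4 .$$

Let $x=K^{-1/2}$. By Lemma 1, $q(1/K)>x$ exactly when $\mathrm{mmse}(\beta^2x,0)<1/(1+x)$, that is, when $\beta>\beta_K$. The best linear estimator of a symmetric spin has error $1/(1+u)$ and is not optimal. Hence $\beta_K<1$, and $\beta_K$ is the unique maximum on $(0,1]$.

Now let $\beta>1$. For $c=1-m^2\in(0,1)$ and $z>0$ we have $\sqrt c\,\sinh z>\sinh(\sqrt c\,z)$. Also $|\sqrt u+\omega|$ stochastically dominates $|\sqrt{cu}+\omega|$. So (5) gives

$$\mathrm{mmse}(u,m)<c\;\mathrm{mmse}(cu,0)\qquad(u>0).$$

Integrating in $u$ and using the concavity of $\iota(\cdot,0)$,

$$\mathbb E\,\iota(u,M)<\iota\big((1-q_*)u,0\big).$$

Put $\tilde\beta=\beta(1-q_*)$, which is at most $1$ by (7), and $q=q_*+(1-q_*)\tilde q$. Then $(1-q_*)u_q=\tilde\beta^2\tilde q$ and $C(q)=\tilde\beta^2(1-\tilde q)^2/4$. Choosing $\tilde q>0$ to be the minimizer at $\tilde\beta$, we obtain from (6) that $\Phi_K(\beta)<\Phi_K(\tilde\beta)\le\Phi_K(\beta_K)$. ∎

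### 4.2 Bisections

IIT also asks for the cut that loses the least information. We compare bisections, for which $|I|=\lfloor N/2\rfloor$, so that no normalization by size is needed.

**Theorem 4.** *For $\beta\le1$, $\phi_\infty/N\to\Phi_2$ in probability, uniformly over all bisections of $\mu$.*

*For $\beta>1$, let $m_0$ be the median of $|M|$, and put*

$$s_>(q)=\mathbb E[s(u_q,M);|M|>m_0],\qquad s_<(q)=\mathbb E[s(u_q,M);|M|<m_0].$$

*In every pure state, the minimum of $\phi_\infty/N$ over bisections tends in probability to*

$$\Phi_{\min}=\min_q(\Sigma+s_>)+\min_q(\Sigma+s_<)-s_0,\qquad 0<\Phi_{\min}<\Phi_2 .$$

*Every bisection with $\phi_\infty$ within $o(N)$ of the minimum agrees, except on $o(N)$ sites, with the split at the median of the $|m_i|$.*

*Proof.* The first assertion is (8) with $M=0$. Let $\beta>1$. Up to $o(1)$, we must minimize $\mathcal S_I(q)+\mathcal S_{I^c}(q')-s_0$ over $I,q,q'$. Exchanging the halves, assume $q\le q'$. The dependence on $I$ is through

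$$\frac1{2N}\sum_{i\in I}\int_{u_q}^{u_{q'}}\mathrm{mmse}(u,m_i)\,du. \tag{11}$$

By (5), this is smallest when $I$ contains the largest $|m_i|$. The formula for $\Phi_{\min}$ follows.

The derivative of $\Sigma+s_>$ is

$$\tfrac{\beta^2}2\big(q-1+\mathbb E[\mathrm{mmse}(u_q,M);|M|<m_0]\big).$$

That of $\Sigma+s_<$ has the complementary event and is strictly smaller. Both are negative at $q_*$ and positive at $1$. The two functions therefore have no common minimizer, which gives $\Phi_{\min}<\Phi_2$. At a minimizing pair $q<q'$, (9) gives

$$\Phi_{\min}=\Sigma(q)+s_>(q)-s_>(q')+C(q')>0.$$

Finally, for a nearly optimal bisection, $(q,q')$ approaches the compact set of minimizing pairs, so $q'-q$ stays away from zero. The summand in (11) then decreases strictly with $|m_i|$. Since $|M|$ has no atoms, misplacing a positive fraction of the sites has a cost bounded away from zero. ∎

## 5 The geometric index of the spin glass

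Let $\varsigma$ have conditional mean $M$, let $B$ be an independent Brownian motion, and put

$$V_q=\varsigma\,\mathrm{artanh}\,M+\beta^2(1-q_*)+\beta B_{q-q_*},\qquad q_*\le q\le1 .$$

This process describes what a component knows about its own local fields.

**Lemma 2.** *Let $I$ be nonrandom, with $|I|/N\to\gamma\in(0,1)$, and let $q=q(\gamma)$. Draw $J$, and then $\sigma$ from $\mu$. For $i\in I$, let $c_i$ be the smallest conditional median of $\sigma_ih_i$ given $(J,\sigma_I)$. In probability, the conditional law of $\sigma_ih_i-c_i$ tends to $\mathcal N(0,\beta^2(1-q))$, and the empirical law of $(c_i,\sigma_ih_i)_{i\in I}$ tends to that of $(V_q,V_1)$.*

The proof is in Section A.5. For $0\le\lambda\le1$ and a law $\pi$ of a rate $w\in(0,1)$, define

$$L_\lambda(w,r)=\sup_{a\ge1-\lambda}\{w\log a-r(a-1)\},$$

$$\Gamma_\lambda(\pi)=\sup\{\pi(w\log a):a\ge1-\lambda,\ \pi(a)=1\}=\inf_{0<r\le1}\pi\big(L_\lambda(w,r)\big). \tag{12}$$

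Both extrema are attained at $a=\max(1-\lambda,w/r)$, with $r$ chosen so that $\pi(a)=1$. Since $\partial_rL_\lambda\le1$, restricting to $r\ge\delta$ changes the infimum by at most $\delta$. On that range $L$ is uniformly continuous, so $\Gamma$ is bounded and jointly continuous in $(\lambda,\pi)$. Put

$$G(\lambda,q)=\mathbb E\,\Gamma_\lambda\big(\text{law of }w(V_1)\text{ given }V_q\big).$$

This function is continuous, concave in $\lambda$, and zero at $\lambda=0$.

**Theorem 5.** *Let $\beta>0$, and let $\Pi$ be a nonrandom partition into $K\ge2$ components whose fractions tend to $\gamma_1,\dots,\gamma_K>0$. In probability,*

$$\frac{\dot\phi_G}N\to\varphi_G=\max_{\lambda_k\ge0,\ \sum\lambda_k=1}\ \sum_k\gamma_k\,G\big(\lambda_k,q(\gamma_k)\big),\qquad \frac{\dot\phi_S}N\to\varphi_S=\sum_k\gamma_k\,G\big(1,q(\gamma_k)\big).$$

*These limits satisfy $0<\varphi_S/K\le\varphi_G<\varphi_S$. For equal fractions, $\varphi_G\le1/K$.*

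*Let $\Phi_G(K)$ be the supremum of $\varphi_G$ over fractions with at most $K$ components. There is a least finite $K_*(\beta)$ at which $\Phi_G$ attains its supremum, and $K_*(\beta)\to\infty$ as $\beta\to0$.*

*Proof.* Fix a probability vector $\lambda$. In (2), optimize each $a_i$ separately, subject to $a_i\ge1-\lambda_k$ for $i\in I_k$. Lemma 2 and the continuity of $\Gamma$ give $\liminf\mathbb E\dot\phi_G/N\ge\varphi_G$.

Conversely, take continuous functions $r_k:\mathbb R\to(0,1]$ bounded away from zero. Subtracting the zero averages $\langle r_k(c_i)(a_i-1)\rangle$ from (2) gives

$$\dot\phi_G\le\Big\langle\max_\lambda\sum_k\sum_{i\in I_k}L_{\lambda_k}\big(w_i,r_k(c_i)\big)\Big\rangle .$$

By Lemma 2, the right side divided by $N$ tends in probability to

$$\max_\lambda\sum_k\gamma_k\,\mathbb EL_{\lambda_k}\big(w(V_1),r_k(V_{q(\gamma_k)})\big).$$

The sum is concave in $\lambda$ and convex in $r$. By the minimax theorem and (12), the infimum of this expression over $r$ is $\varphi_G$. As $\dot\phi_G/N$ is bounded, the two bounds imply convergence in probability. Setting all $\lambda_k=1$ proves the limit for $\dot\phi_S$.

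For $q<1$, the conditional law of $w(V_1)$ has support $[0,1]$. Hence $G(1,q)>0$, and the constraint in (12) strictly lowers the value whenever $\lambda<1$. This gives $\varphi_G<\varphi_S$. Concavity gives $G(1/K,q)\ge G(1,q)/K$.

Next, write $a=1-\lambda+\lambda b$ in (12), with $b\ge0$ of mean one. Then

$$G(\lambda,q)\le c\lambda,\qquad c=\mathbb E[1-w(V_1)]<1,$$

which proves the bound for equal fractions. Taking $b$ bounded and concentrated where $w$ is close to $1$ shows that $G(\lambda,q)/\lambda\uparrow c$ as $\lambda\downarrow0$. By Dini's theorem this is uniform on $[q_*,q(1/2)]$. By concavity there is $\eta\in(0,1/4]$ such that $\partial_\lambda G\ge3c/4$ on that interval whenever $\lambda\le2\eta$.

Suppose that two components have $\gamma'\le\gamma\le\eta$ and $0<\lambda,\lambda'\le\eta$.

- If $\gamma'\le\gamma/2$, transfer $\lambda'$ to the larger one. This gains at least $3c\gamma\lambda'/4$ and loses at most $c\gamma'\lambda'$.
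- Otherwise merge them. The new contribution is at least $\frac98c\gamma(\lambda+\lambda')$, which exceeds the old one.

Each operation reduces the number of components with positive $\lambda$. Those with $\lambda=0$ can be merged without loss. Thus $2/\eta+2$ components suffice.

Finally, let $\beta\to0$. Then $q(\gamma)\to\gamma$ uniformly, and expanding $w(x)=(1-x)/2+O(x^3)$ gives

$$G(1,q)=\tfrac{\beta^2}4(1-q)+o(\beta^2)$$

uniformly in $q$. The same expansion holds for each fixed $\lambda>0$, as one sees by taking $1-a$ to be $V_1-V_q$ truncated at $\pm\lambda/2$. So $\Phi_G(K)/\beta^2\to(1-1/K)/4$ for every $K$. This limit is strictly increasing, hence $K_*\to\infty$. ∎

## 6 Conclusions

We have calculated integrated information for a frustrated system using its exact marginals. The questions of [5] have definite answers in this setting. Equality of the geometric and stochastic interaction rates is decided by a pointwise condition on the flip rates. In the spin glass their difference is extensive. The long lag index grows strictly with the number of components, while the geometric rate gains nothing beyond $K_*(\beta)$ components. That number changes infinitely often as the temperature rises.

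The maximal long lag index does not locate the glass transition by its peak, which is in the paramagnetic phase. The transition appears instead in the minimum information bisection, which is degenerate in the paramagnet and is selected by the frozen spins in the glass.

Several questions remain open. We have not treated intermediate lags or fully synchronous updates. The geometric rate has been optimized only over partitions independent of the couplings. Below the critical temperature, we have not determined the minimum information bisection of the full mixture of pure states.

## References

[1] G. Tononi, BMC Neurosci. 5, 42 (2004).

[2] M. Oizumi, N. Tsuchiya and S. Amari, PNAS 113, 14817 (2016).

[3] C. Langer and N. Ay, Complexity as causal information integration, arXiv:2008.11430.

[4] M. Aguilera and E. Di Paolo, Neural Networks 114, 136 (2019).

[5] O. Citton and N. Caticha, Integrated Information, a Complexity Measure for optimal partitions, arXiv:2304.14316.

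[6] N. Ay, Entropy 17, 2432 (2015).

[7] V. Alba, S. Inglis and L. Pollet, The classical mutual information in mean-field spin glass models, arXiv:1507.01274.

[8] W.-K. Chen and D. Panchenko, On the TAP free energy in the mixed $p$-spin models, arXiv:1709.03468.

[9] M. Lelarge and L. Miolane, Fundamental limits of symmetric low-rank matrix estimation, arXiv:1611.03888.

[10] L. Barnett, J. Lizier, M. Harré, A. Seth and T. Bossomaier, Phys. Rev. Lett. 111, 177203 (2013).

[11] F. Guerra, Commun. Math. Phys. 233, 1 (2003).

[12] S. Franz and G. Parisi, J. Physique I 5, 1401 (1995).

[13] A. El Alaoui and F. Krzakala, Estimation in the spiked Wigner model, arXiv:1801.01593.

[14] E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.

[15] G. Tononi, O. Sporns and G. Edelman, PNAS 91, 5033 (1994).

[16] J. Kitazono, R. Kanai and M. Oizumi, Entropy 20, 173 (2018).

[17] C. Lancien and A. Winter, Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction, Chicago J. Theor. Comput. Sci. (2016).

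[18] A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields 161, 817 (2015); Commun. Math. Phys. 335, 1429 (2015).

[19] M. Talagrand, Ann. Math. 163, 221 (2006).

[20] W.-K. Chen, Variational representations for the Parisi functional and the two-dimensional Guerra–Talagrand bound, arXiv:1501.06635.

[21] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory 51, 1261 (2005).

[22] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013).

[23] A. Montanari, Eur. Trans. Telecommun. 19, 385 (2008); P. Raghavendra and N. Tan, Proc. SODA (2012).

[24] S. Chatterjee, Probab. Theory Relat. Fields 148, 567 (2010).

## A Supplementary Material

### A.1 An interpolation inequality

We put the sum over subsets inside a partition function of $n$ replicas. Its cost per spin and per replica is then at most $(\log2)/n$.

Let a spin $\varsigma$ be reported as $o=\pm1$ with probability $W_\rho(o|\varsigma)=(1+\rho\,o\varsigma)/2$. The value $\rho=1$ reveals the spin and $\rho=0$ hides it, so $\rho$ plays the role of the dilution variable in [5]. For $\varsigma$ of mean $m$, also observed through $g$ with $u=u_q$, define the continuous function

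$$\kappa(\rho,q,m)=S(o|g)+\iota(u_q,m)+C(q)-C(q_*).$$

Fix a bounded equicontinuous family $\mathcal F$ of functions on $[-1,1]$. A *design* $d$ consists of numbers $\rho_i\in[0,1]$ and functions $f_i\in\mathcal F$ for $i\le N$, and overlaps $q_a\in[q_*,1]$ for $a\le n$. For $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^n)$ write

$$\mathcal H(\boldsymbol\sigma)=\sum_a\mathcal H(\sigma^a),\qquad f(\boldsymbol\sigma)=n\sum_if_i\Big(\frac1n\sum_a\sigma_i^a\Big),\qquad W(\mathbf o|\boldsymbol\sigma)=\prod_{i,a}W_{\rho_i}(o_i^a|\sigma_i^a).$$

For small $\epsilon>0$ and for $\delta\ge0$, define

$$Z_-(d)=\sum_{\mathbf o}\Big(\sum_{\boldsymbol\sigma}W(\mathbf o|\boldsymbol\sigma)\,e^{\mathcal H(\boldsymbol\sigma)+\epsilon f(\boldsymbol\sigma)/(1-\epsilon)}\Big)^{1-\epsilon},$$

$$Z_+(d)=\sum_{\mathbf o,\boldsymbol\sigma}W(\mathbf o|\boldsymbol\sigma)\,e^{\mathcal H(\boldsymbol\sigma)+\epsilon f(\boldsymbol\sigma)}\Big(\sum_{\boldsymbol\tau}W(\mathbf o|\boldsymbol\tau)\,e^{\mathcal H(\boldsymbol\tau)}\Big)^{\epsilon}.$$

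The sums are constrained. Any two configurations with different replica indices must have overlap within $\delta$ of $q_*$. In $Z_+$ we also require $|R(\sigma^a,\tau^a)-q_a|\le\delta$.

**Lemma 3.** *Fix a sign and a continuous function $F$. Let $\mathcal D$ be a nonrandom finite set of designs, each satisfying*

$$f_i(m)\mp\frac1n\sum_a\kappa(\rho_i,q_a,m)\le F(m)\quad\text{for all }i,m.$$

*Then*

$$\frac1{nN}\mathbb E\log\sum_{d\in\mathcal D}Z_\pm(d)\le(1\pm\epsilon)\mathcal P+\epsilon\,\mathbb EF(M)+o(\epsilon)+\Delta,\qquad \Delta=\frac{\log|\mathcal D|}{nN}+\frac\chi n+\beta^2n\delta^2 .$$

*Here $\chi=0$ if all $f_i$ vanish and $\chi=1$ otherwise. The term $o(\epsilon)$ depends only on $\beta$, $\mathcal F$ and $F$.*

*Proof.* Put $p=1\pm\epsilon$. Since $\Sigma(q_*)=0$, discretizing $(1-2\epsilon)\zeta+2\epsilon\delta_{q_*}$ gives a finitely supported $\hat\zeta$ on $[0,q_*]$ with

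$$\hat\zeta(\{q_*\})\ge2\epsilon,\qquad \mathcal P(\hat\zeta)=\mathcal P+o(\epsilon),\qquad \hat\zeta\to\zeta\ \text{ as }\epsilon\to0 .$$

Take a Ruelle cascade with parameters $\hat\zeta(q)/(np)<1$ for $q<q_*$, weights $\pi_\alpha$, and overlaps $q_{\alpha\alpha'}$ with $q_{\alpha\alpha}=q_*$. It has one leaf if $q_*=0$. Take independent centered Gaussian fields $z_{i,\alpha}$ of covariance $\beta^2q_{\alpha\alpha'}$, and $z_{0,\alpha}$ of covariance $N\beta^2q_{\alpha\alpha'}^2/2$.

Let $T[L]$ be the value at $(0,0)$ of the solution of the Parisi equation for $\hat\zeta$, with terminal condition $L$ at $q_*$. The cascade identities [22, Chapter 2] are

$$\mathbb E\log\sum_\alpha\pi_\alpha e^{np\sum_iL(z_{i,\alpha})}=npN\,T[L],\qquad \mathbb E\log\sum_\alpha\pi_\alpha e^{np\,z_{0,\alpha}}=npN\,\Theta, \tag{13}$$

where $\Theta=\frac{\beta^2}2\int_0^{q_*}q\,\hat\zeta(q)\,dq$. Also,

$$\mathcal P(\hat\zeta)=T[\log2\cosh]+C(q_*)-\Theta. \tag{14}$$

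*Interpolation.* Put $u_a=u_{q_a}$ and $\theta_a=\beta^2(q_a^2-q_*^2)/2$. With independent standard Gaussians $g_i^a$, $0\le i\le N$, replace the energy of each configuration $\sigma$ carrying index $a$ by

$$\sqrt t\,\big(\mathcal H(\sigma)+z_{0,\alpha}+\sqrt{N\theta_a}\,g_0^a\big)+\sqrt{1-t}\,\sum_i\big(z_{i,\alpha}+\sqrt{u_a}\,g_i^a\big)\sigma_i .$$

Call the resulting sum $Z_\pm(d,\alpha,t)$, and set

$$\Xi(t)=\mathbb E\log\sum_{\alpha,d}\pi_\alpha\,e^{N\sum_a[(1-t)pC(q_a)-p^2\theta_a/2]}\;\mathbb E_gZ_\pm(d,\alpha,t).$$

The $t$-derivative of the covariance of two energies is

$$\tfrac{N\beta^2}2(R-\hat q)^2\ge0. \tag{15}$$

Here $\hat q=q_a$ when they share $\alpha$, $a$ and $g$, and $\hat q=q_{\alpha\alpha'}$ when their $g$ variables are independent.

Each summand of $Z_\pm$ has the form $U=\prod_kU_k^{p_k}$, where $U_k$ is a sum of Boltzmann factors of $n$-tuples. The exponents are $(1-\epsilon)$ for $Z_-$ and $(1,\epsilon)$ for $Z_+$. If $\mu_k$ is the Gibbs law of $U_k$, the Hessian in the energies of the tuples is

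$$\frac{\nabla^2U}U=\sum_kp_k\,\mathrm{diag}\,\mu_k-\sum_kp_k(1-p_k)\,\mu_k\otimes\mu_k+\sum_{k\ne l}p_kp_l\,\mu_k\otimes\mu_l .$$

Integrate by parts in all Gaussian variables. The term from the second derivative of the outer logarithm is nonpositive by (15). So is the term from the middle sum above. The self-overlaps contribute $pN\sum_aC(q_a)$, which cancels the derivative of the explicit weight. Every remaining overlap is constrained to lie within $\delta$ of its $\hat q$. Hence $\Xi'(t)\le\beta^2n^2N\delta^2$, and (13) gives

$$\mathbb E\log\sum_dZ_\pm(d)+npN\Theta=\Xi(1)\le\Xi(0)+\beta^2n^2N\delta^2. \tag{16}$$

*The single site factor.* At $t=0$ drop the constraints, so that the sums factorize. Consider a site with field $z$, and put $m=\tanh z$. Under a law $\mathbb Q$, let $\varsigma^a$ be independent spins of mean $m$, with average $\bar\varsigma$, reports $o^a$, and observations $g^a=\sqrt{u_a}\varsigma^a+\omega^a$. The density of $(o^a,g^a)$ with respect to counting measure times the standard Gaussian is

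$$\ell_a(o,g)=\sum_\varsigma W_{\rho_i}(o|\varsigma)\frac{e^{(z+\sqrt{u_a}g)\varsigma}}{2e^{u_a/2}\cosh z}.$$

Let $\ell=\prod_a\ell_a$. The site factor of $\mathbb E_gZ_\pm$ is $\prod_a(2e^{u_a/2}\cosh z)^p$ times, respectively,

$$\mathbb Q\big[\ell^{\epsilon}e^{\epsilon nf_i(\bar\varsigma)}\big]\qquad\text{or}\qquad\mathbb Q\Big[\ell^{-\epsilon}\,\mathbb Q\big(e^{\epsilon nf_i(\bar\varsigma)/p}\,\big|\,\mathbf o,\mathbf g\big)^p\Big].$$

By Cauchy–Schwarz, and Jensen's inequality with $2p\ge1$, these are at most

$$\mathbb Q[\ell^{\pm2\epsilon}]^{1/2}\ \mathbb Q[e^{2\epsilon nf_i(\bar\varsigma)}]^{1/2}.$$

The moments $\mathbb Q\ell_a^{\pm1/2}$ are bounded uniformly in $z,\rho_i,q_a$. So the logarithm of the first factor is $\pm\epsilon\sum_a\mathbb Q\log\ell_a+nO(\epsilon^2)$, where

$$\mathbb Q\log\ell_a=u_a/2-\iota(u_a,m)-S(o^a|g^a).$$

For the second factor, split according to whether $|\bar\varsigma-m|\le\epsilon^{1/3}$. Equicontinuity and Hoeffding's inequality bound its logarithm by $\epsilon nf_i(m)+n\,o(\epsilon)+\chi$.

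Now include the explicit weight in $\Xi(0)$, and use $(\theta_a-u_a)/2=C(q_a)-C(q_*)$. The logarithm of the whole site factor is at most

$$np\big[\log2\cosh z+C(q_*)\big]+\epsilon\Big[nf_i(m)\mp\sum_a\kappa(\rho_i,q_a,m)\Big]+n\,o(\epsilon)+\chi .$$

The second bracket is at most $nF(m)$, whatever the design. By (13),

$$\frac{\Xi(0)}{nN}\le p\,T\Big[\log2\cosh+\frac\epsilon pF\circ\tanh\Big]+pC(q_*)+o(\epsilon)+\frac{\log|\mathcal D|}{nN}+\frac\chi n .$$

The operator $T$ is a composition of Cole–Hopf steps with parameters at most one. Applying Jensen's inequality at each step gives, for bounded $k$,

$$T[\log2\cosh+k]\le T[\log2\cosh]+\log\mathbb E\,e^{k(\hat\xi_{q_*})},$$

where $\hat\xi$ is the diffusion for $\hat\zeta$. As $\epsilon\to0$, $\tanh\hat\xi_{q_*}\to M$ in law. Together with (14) and (16), this proves the lemma. ∎

The logarithm in Lemma 3 is a Lipschitz function of the standardized disorder, with constant $O(n\sqrt N)$. For fixed $n$, the bound therefore holds without the expectation, up to $o(1)$, with probability tending to one.

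### A.2 Decomposition into pure states

Let $\nu$ be any law on configurations. Sample $\sigma^a$ independently from $\nu$, sample their reports $o^a$, and sample $\tau^a$ from $\nu(\cdot|o^a)$. In the absence of constraints, the Gibbs variational principle, applied to the inner and then the outer sum, gives

$$\log Z_\pm\ge n(1\pm\epsilon)\big(\log Z_N-D(\nu\|\mu)\big)\mp n\epsilon\,S_\nu(o)+\epsilon\,\mathbb E_\nu f(\boldsymbol\sigma). \tag{17}$$

Here we used $\nu(\mathcal H)+S(\nu)=\log Z_N-D(\nu\|\mu)$ and $S(\sigma|o)-S(o|\sigma)=S(\nu)-S(o)$.

*Proof of Theorem 2(a).* First use Lemma 3 with sign $+$, $n=1$, $\rho_i=0$, $f_i=0$ and $q_1=q>q_*$. Take $F=-\kappa(0,q,\cdot)$, so that $\mathbb EF(M)=-\log2-\Sigma(q)$. Since $x^\epsilon\ge x$ on $[0,1]$,

$$Z_+\ge2^{-\epsilon N}Z_N^{1+\epsilon}\,\mu^{\otimes2}\big(|R-q|\le\delta\big).$$

As $\Sigma(q)>0$, the last probability is exponentially small if $\epsilon$ and then $\delta$ are small. By compactness, for every $\delta>0$ there is $c>0$ such that, with probability tending to one,

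$$\mu^{\otimes2}(R\ge q_*+\delta)\le e^{-cN}. \tag{18}$$

For $\beta\le1$, spin reversal symmetry now shows that $\mu$ is a pure state.

Next use sign $-$, $n=1$, $\rho_i=\rho$, $f_i=0$, $q_1=q_*$ and $F(m)=s(0,\rho m)$. There are no constraints. From (17) with $\nu=\mu$, letting $\epsilon\to0$ after $N\to\infty$,

$$S_\mu(o)/N\le\mathbb Es(0,\rho M)+o(1)\le\log2-\rho^2q_*/2+o(1).$$

Now let $\nu=\mu(\cdot|o)$. We have $s(0,x)\ge\log2-x^2/2-x^4$. Moreover, conditioning on $o_i$ as well as the other reports increases the mean square magnetization. Hence

$$\mathbb ES_\mu(o)\ge\sum_i\mathbb ES\big(o_i\,\big|\,(o_j)_{j\ne i}\big)\ge N\log2-\frac{\rho^2}2\sum_i\mathbb Em_i^2-N\rho^4 .$$

It follows that $\mathbb E\nu^{\otimes2}(R)\ge q_*-2\rho^2-o(1)$. Also,

$$\mathbb ED(\nu\|\mu)\le N\big(\log2-s(0,\rho)\big)\le N\rho^2 .$$

Let $\rho=\rho_N\to0$ slowly. By (18) and the entropy inequality, with probability tending to one,

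$$\nu^{\otimes2}(R\ge q_*+\delta)\le\frac{2D(\nu\|\mu)+\log2}{cN},$$

and the right side tends to zero in probability. Together with the lower bound on the mean, this gives $\mathbb E\nu^{\otimes2}|R-q_*|\to0$. The construction is invariant under permutations of the sites, and $\mathbb E[\nu|J]=\mu$. ∎

### A.3 The entropy of every subset

*Proof of Theorem 2(b).* Let $\nu$ be a pure state, and use only $\rho_i\in\{0,1\}$. In the sampling that precedes (17), the constraints between different replica indices hold with probability $1-o(1)$, uniformly in $\rho$.

Conditioning on an event of probability $1-o(1)$ changes each entropy and average in the variational principle by $o(N)$. Indeed, $n$ is fixed, $\log W$ is constant on its support, and $\max|\mathcal H|=O(N)$ with probability tending to one. Thus, whenever all the constraints hold with probability $1-o(1)$, (17) and Lemma 3 give

$$\frac{\mathbb E_\nu f(\boldsymbol\sigma)}{nN}\mp\frac{S_\nu(o)}N\le\mathbb EF(M)+\frac{o(\epsilon)+\Delta+o(1)}\epsilon, \tag{19}$$

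simultaneously for all designs.

We take the limits in the order $N\to\infty$, $\delta\to0$, $n\to\infty$, $\epsilon\to0$. In each application $\log|\mathcal D|\le N\log2+O(1)$, so the error vanishes. By equicontinuity, we may also replace the replica average in $f_i$ by $m_i$.

*Magnetizations.* Take sign $-$, $\rho_i=0$, $q_a=q_*$, and all $f_i$ equal to one continuous function $f_0$. With $F=f_0+\log2$, (19) gives

$$N^{-1}\sum_if_0(m_i)\le\mathbb Ef_0(M)+o(1).$$

Applying this to $\pm f_0$ proves convergence of the empirical law. Consequently, for $\rho_i=\mathbf 1_{i\in I}$ and uniformly in $I$ and $q$,

$$\sum_i\kappa(\rho_i,q,m_i)=|I^c|\log2+N\mathcal S_I(q)+o(N),\qquad S_\nu(o)=|I^c|\log2+S_\nu(\sigma_I).$$

*Upper bound.* Take sign $-$, with one design for each $I$ and each $q$ in a $\delta$-grid of $[q_*,1]$. Set $q_a=q$, $f_i=-\kappa(\rho_i,q,\cdot)$ and $F=0$. Then (19) gives

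$$S_\nu(\sigma_I)/N\le\min_q\mathcal S_I(q)+o(1)$$

uniformly in $I$.

*Lower bound.* Call $I$ *regular* if

$$\mathbb E_\nu\,N^{-2}\sum_{i,j}\mathrm{Cov}(\sigma_i,\sigma_j|\sigma_I)^2\le N^{-1/4}.$$

We use the pinning lemma [23]. Let $U$ consist of $k$ independent uniform sites, with $k$ uniform in $\{0,\dots,\lceil\sqrt N\rceil-1\}$. For $I\cup U$, the mean of the left side above is at most $2\log2/\sqrt N$. This follows from the chain rule and Pinsker's inequality.

Hence $I\cup U$ is regular with probability $1-O(N^{-1/4})$. Adding $U$ changes both terms in (8) by $o(1)$, so it suffices to treat regular sets.

Let $\sigma,\tau$ be conditionally independent given $\sigma_I$, and put $\hat m=\nu(\sigma|\sigma_I)$. Regularity gives $R(\sigma,\tau)=|\hat m|^2/N+o(1)$ in probability. Purity gives $\hat m\cdot m/N\to q_*$ and $|m|^2/N\to q_*$. Since $|\hat m|^2\ge2\hat m\cdot m-|m|^2$, we obtain $R(\sigma,\tau)\ge q_*-o(1)$ in probability, uniformly over regular $I$.

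Take sign $+$, with one design for each $I$ and each grid vector $(q_a)$. Set $f_i=n^{-1}\sum_a\kappa(\rho_i,q_a,\cdot)$ and $F=0$. In the variational principle, let $q_a$ be the grid point nearest to $R(\sigma^a,\tau^a)$. All constraints then hold with probability $1-o(1)$.

For a given $I$, this random design takes a bounded number of values, so including it among the outer variables costs $O(1)$ in (17). Therefore (19) gives

$$S_\nu(\sigma_I)/N\ge\mathbb E_\nu\,\mathcal S_I\big(\max\{R(\sigma,\tau),q_*\}\big)-o(1), \tag{20}$$

uniformly over regular $I$. This implies the lower bound in (8). ∎

### A.4 Uniqueness of the overlap

*Proof of Lemma 1.* The derivative of the function to be minimized is $\frac{\beta^2}2(q-1+(1-\gamma)A(q))$. It is negative at $q_*$, positive at $1$, and decreasing in $\gamma$. It suffices to show that $A$ is convex. Itô's formula gives

$$A''(q)=2\beta^4\,\mathbb E\big[3\,\mathrm{sech}^6\xi_q-2\,\mathrm{sech}^4\xi_q\big].$$

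We show that this expectation is nonnegative for $q>q_*$ and every finitely supported $\zeta$ on $[0,q_*]$. Weak continuity then covers the Parisi measure.

On an interval $[r,r')$ where the distribution function $\zeta$ equals a constant $c$, the transition density of $\xi$ is the Gaussian kernel times $e^{c[\Psi(r',x')-\Psi(r,x)]}$. So the density of $\xi_q$, divided by $e^{\zeta(q)\Psi(q,x)}$, is obtained from $\delta_0$ by Gaussian convolutions and multiplications by $e^{-\zeta(\{r\})\Psi(r,x)}$.

Both operations preserve evenness and log-concavity. The density of $\xi_q$ is therefore $k(x)\cosh x$, with $k$ even and nonincreasing in $|x|$.

The function $3\,\mathrm{sech}^5x-2\,\mathrm{sech}^3x$ is positive for $|x|<x_0$ and negative for $|x|>x_0$, for some $x_0$. Its integral is $9\pi/8-\pi=\pi/8$. Its integral against $k$ is thus at least $k(x_0)\pi/8\ge0$. ∎

### A.5 Local fields

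*Proof of Lemma 2.* We first show that two samples from $\mu$, conditionally independent given $(J,\sigma_I)$, have overlap tending to $q(\gamma)$.

Use the state $\nu=\mu(\cdot|o)$ of Section A.2. By exchangeability, $\mathcal S_{I\cup U}$ converges uniformly to the function in Lemma 1. By (8), (20) and uniqueness of its minimizer, the overlap tends to $q(\gamma)$ when we condition on $(J,o,U,\sigma_{I\cup U})$.

The moments $\mathbb ER$ and $\mathbb ER^2$ are sums of squared conditional expectations, so they increase with the information on which we condition. This bounds their limits given $(J,\sigma_I)$ from above by $q(\gamma)$ and $q(\gamma)^2$.

Conversely, $o$ can be generated from the spins of an independent random set of density $\rho_N\to0$. If $I'$ has density $\gamma'<\gamma$, then $(o,\sigma_{I'\cup U})$ can be generated from an independent set of fewer than $|I|$ spins, with probability tending to one. After averaging over $J$, the moments depend only on the size of that set. They are therefore asymptotically at least $q(\gamma')$ and $q(\gamma')^2$. Letting $\gamma'\uparrow\gamma$ proves the claim.

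We now use a cavity argument, of the kind used at high temperature in [24]. Let $O$ be an observation of spins $3,\dots,N$ through a channel independent of $J$. Suppose that the overlap of two copies, conditionally independent given $(J,O)$, tends to some $q<1$. The coupling $J_{12}$ changes all weights by a factor $1+o(1)$, and we discard it.

Let $\mu'$ be the Gibbs measure with spins $1,2$ removed, and put $k=\cosh h_1\cosh h_2\ge1$. Consider the joint law of $J$, $O$ and the two copies of the remaining spins. Its density relative to the corresponding law for $\mu'$ is

$$\frac{k(\sigma)k(\tau)}{\mu'(k)\,\mu'(k|O)}.$$

This density and its reciprocal have bounded moments under the cavity law. Convergence in probability is therefore the same under both laws.

Under the cavity law, the couplings to sites $1,2$ are independent of $\mu'(\cdot|O)$. Put $x_j=\mu'(h_j|O)$; these variables are tight. Averaged over those couplings, $h_j-x_j$ is Gaussian with variance tending to $\beta^2(1-q)$, and its covariance between the two copies tends to zero. Taking first and second moments, for all complex $z_1,z_2$,

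$$\mu'\Big(e^{\sum_jz_j(h_j-x_j)}\,\Big|\,O\Big)\to e^{\beta^2(1-q)(z_1^2+z_2^2)/2}\quad\text{in probability}.$$

Restore the factor $e^{\sigma_1h_1+\sigma_2h_2}$, by taking $z_j$ with real part $\sigma_j$. Given $(J,O)$, the pairs $(\sigma_j,h_j)$ are then asymptotically independent. The spin $\sigma_j$ has mean $\tanh x_j+o(1)$, and given also $\sigma_j$, the law of $\sigma_jh_j$ approaches

$$\mathcal N\big(\sigma_jx_j+\beta^2(1-q),\ \beta^2(1-q)\big). \tag{21}$$

Apply this first to $O=(o_3,\dots,o_N)$. Omitting $o_1,o_2$ changes $\nu$ by a factor $1+o(1)$, so $q=q_*$ and $\tanh x_j=m_j+o(1)$. By Theorem 2 and exchangeability, $(m_1,m_2)$ tends to two independent copies of $M$. Hence $(\sigma_1h_1,\sigma_2h_2)$ tends to two independent copies of $V_1$.

Apply it next, with $1,2\in I$, to $O=\sigma_{I\setminus\{1,2\}}$ and $q=q(\gamma)$. Then (21) gives the asserted conditional Gaussian law. It also shows that, up to $o(1)$, the characteristic function of $(\sigma_1h_1,\sigma_2h_2)$ is that of $(c_1,c_2)$ times a Gaussian factor.

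Dividing by this factor shows that $(c_1,c_2)$ tends to two independent copies of $V_q$. So the pairs $(c_j,\sigma_jh_j)$, $j=1,2$, tend to independent copies of $(V_q,V_1)$. Exchangeability within $I$ and a second moment computation give convergence of the empirical law. ∎
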